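# The cost of discrete time: emulating hybrid time Bayesian networks by acyclic binary continuous time networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid time Bayesian networks extend continuous time Bayesian networks (CTBNs) with variables that are updated at integer times. We determine what it costs to replace these updates by hidden continuous-time variables, when the resulting CTBN must have binary variables and an acyclic graph. Fix a first-order hybrid network and a finite horizon within which some discrete-time variable can change. Reproducing its joint distributions to within $\varepsilon$, at times at least $\varepsilon$ away from the updates, takes
$$(1+o(1))\,\frac{\log_2^2(1/\varepsilon)}{\log_2\log_2(1/\varepsilon)}$$
variables, where rates and parent sets are unrestricted. This number is both necessary and sufficient. Without discrete-time changes, $O(\log(1/\varepsilon))$ variables suffice. We also show that the least squared coefficient of variation of a hitting time in an acyclic CTBN with $n$ binary variables is $2^{-(1+o(1))\sqrt{2n\log_2 n}}$. With cycles it is about $2^{-n}$, by a theorem of Aldous and Shepp.

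*Keywords:* Hybrid time Bayesian networks; Continuous time Bayesian networks; Phase-type distributions; Lower bounds

## 1. Introduction

Some quantities in a dynamic system change on a schedule, and others change at random moments. Liu, Hommersom, van der Heijden and Lucas [1] introduced hybrid time Bayesian networks (HTBNs) to place both kinds in one model. They showed that HTBNs contain the continuous time Bayesian networks (CTBNs) of [2], and they gave a translation that removes continuous time from a hybrid model. They also argued, from a clinical example, that a CTBN alone is not an adequate substitute for an HTBN.

This paper asks how large the advantage over CTBNs is. A CTBN never changes state at a prescribed instant, so there is no exact translation that removes discrete time. Hidden variables can, however, approximate a fixed delay as closely as desired [3]. The question is how many are needed.

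We answer it for CTBNs with binary variables and an acyclic graph, the class to which the continuous part of the heart failure model in [1] belongs. Let $\varepsilon$ be the accuracy and $\ell=\log(1/\varepsilon)$. All logarithms are to base 2. Over a fixed horizon, any fixed CTBN can be emulated in this class with $O(\ell)$ variables. Once a discrete-time variable can change, the optimal number becomes $(1+o(1))\ell^2/\log\ell$. The leading constant is the same for every first-order HTBN.

Behind this lies a question about timekeeping. Let $\gamma(n)$ be the infimum of $\operatorname{Var}T/(\mathbb ET)^2$ over hitting times $T$, with $0<\mathbb ET<\infty$, in acyclic CTBNs with $n$ binary variables. The best earlier bounds we know of are
$$2^{-n}\le\gamma(n)\le 1/n.$$
The first follows from the theorem of Aldous and Shepp [4], and the second from the Erlang distribution. We prove that $\log(1/\gamma(n))\sim\sqrt{2n\log n}$, so neither is close.

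Section 2 gives an example and Section 3 fixes notation. Section 4 defines emulation and states the main results. Section 5 presents the lower bound and the matching construction, and Section 6 discusses related work and limitations. All proofs are in Appendix A.

## 2. Motivating example

Suppose that a patient starts taking digitalis exactly one week after admission. An HTBN describes this with one binary discrete-time variable, which is false in slice 0 and true in slice 1. A CTBN has to measure the week.

One way is a chain of $n$ binary variables, each of which switches on at rate $n$ once its predecessor is on. The last one switches at a time with mean 1 and variance $1/n$. The graph is acyclic, but a standard deviation of $\varepsilon$ takes $\varepsilon^{-2}$ variables.

Another way is to run through all $2^n$ joint states in Gray code order, at rate $2^n-1$. The variance is then $1/(2^n-1)$, so about $2\ell$ variables suffice. Now the variables must read one another, and the graph has cycles.

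The obstacle in the acyclic case is that a binary variable cannot be told to change its value exactly once. Its parents can push it towards 0, push it towards 1, randomize it, or leave it alone. They never learn what it did. An ordinary binary counter is therefore unavailable.

## 3. Preliminaries

### 3.1. Continuous time Bayesian networks

A CTBN is a homogeneous Markov process on a finite product space. One variable changes at a time, at a rate determined by its own value and those of its parents. Trajectories are right-continuous, and we allow any initial distribution.

An *acyclic binary CTBN* has state $X_t=(X^1_t,\dots,X^n_t)\in\{0,1\}^n$. Variable $i$ moves from 1 to 0 at rate $q_i^0(x^1,\dots,x^{i-1})$, and from 0 to 1 at rate $q_i^1(x^1,\dots,x^{i-1})$. The rates are arbitrary nonnegative numbers. The *hitting time* of a set $E$ of states is $T=\inf\{t\ge0:X_t\in E\}$.

We use the following standard realization. Choose $q>0$ that bounds all sums $q_i^0+q_i^1$. Give each variable an independent Poisson process of rate $q$. Its points, called *marks*, carry independent uniform values in $[0,q]$. A mark of variable $i$ sets that variable to 0 if its value is below $q_i^0$, and to 1 if its value lies between $q_i^0$ and $q_i^0+q_i^1$. Such a mark is a *write*, whether or not the variable changes. Other marks have no effect.

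The times and values of the writes of variable $i$ depend only on its marks and on the trajectories of variables $1,\dots,i-1$.

### 3.2. Hybrid time Bayesian networks

An HTBN $\mathcal H$ has continuous-time variables $\mathbf C$ and discrete-time variables $\mathbf D$, all with finite domains. We consider first-order HTBNs, in which arcs between discrete-time variables have delay 0 or 1.

Such a network describes a process $Z_t=(\mathbf C_t,\mathbf D_{\lfloor t\rfloor})$ on a finite set $S$ [1, Definitions 4.4 and 5.3]. Between integers, $Z$ evolves according to an intensity matrix $Q$ that leaves $\mathbf D$ fixed. At each positive integer it makes one transition according to a stochastic matrix $\Gamma$ that leaves $\mathbf C$ fixed. The network $\mathcal H$ itself need not be binary or acyclic.

## 4. Emulating hybrid networks

### 4.1. Definition

Fix an integer horizon $h\ge2$. We call $1,\dots,h-1$ the *ticks*. Following [1], we compare models through their joint distributions at finite sets of time points. A CTBN is continuous in probability, so a small window around each tick has to be excluded.

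**Definition 4.1** *(Emulation).* A CTBN $X$, together with a map $\varphi$ from its states to $S$, *$\varepsilon$-emulates* $\mathcal H$ if the following holds. For every finite $\mathbf B\subset[0,h)$ whose points are at distance at least $\varepsilon$ from every tick, the laws of $(\varphi(X_t))_{t\in\mathbf B}$ and $(Z_t)_{t\in\mathbf B}$ are within total variation distance $\varepsilon$.

We write $n_{\mathcal H,h}(\varepsilon)$ for the least number of variables of an acyclic binary CTBN that $\varepsilon$-emulates $\mathcal H$.

**Definition 4.2** *(Active network).* $\mathcal H$ is *active* if $P(\mathbf D_\alpha\ne\mathbf D_{\alpha-1})>0$ for some tick $\alpha$.

### 4.2. Main results

**Theorem 1.** *Fix a first-order HTBN $\mathcal H$ and a horizon $h$, and let $\ell=\log(1/\varepsilon)\to\infty$. If $\mathcal H$ is active, then*
$$n_{\mathcal H,h}(\varepsilon)=\frac{\ell^2}{\log\ell}\left(1+O\!\left(\frac{\log\log\ell}{\log\ell}\right)\right).$$
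*Otherwise $n_{\mathcal H,h}(\varepsilon)=O(\ell)$. The implied constants may depend on $\mathcal H$ and $h$.*

Aldous and Shepp [4] proved that the absorption time of a continuous-time Markov chain with $m$ transient states satisfies $\operatorname{Var}T/(\mathbb ET)^2\ge1/m$. The Gray code of Section 2 attains this bound. The counterpart without cycles is as follows.

**Theorem 2.** *For acyclic CTBNs with $n$ binary variables, $\gamma(n)=2^{-(1+o(1))\sqrt{2n\log n}}$.*

Both restrictions on the emulating network are needed for the lower bound.

**Proposition 4.1.** *For fixed $\mathcal H$ and $h$, there is an $\varepsilon$-emulation with $O(\ell)$ variables if either cycles or three-valued variables are allowed.*

The optimal construction uses large parent sets. These can be avoided at the price of a factor $O(\log\ell)$.

**Proposition 4.2.** *For fixed $\mathcal H$ and $h$, there is an $\varepsilon$-emulation by an acyclic binary CTBN with $O(\ell^2)$ variables, each with at most two parents.*

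## 5. Continuous-time characterization

### 5.1. The lower bound

The lower bound needs only that a hitting time falls in a short window with constant probability.

**Theorem 3.** *Fix $c>0$. If a hitting time $T$ of an acyclic CTBN with $n$ binary variables satisfies $P(|T-1|\le\varepsilon)\ge c$, and $\varepsilon$ is small enough in terms of $c$, then*
$$n\ge\frac{\ell^2}{\log\ell+O(\log\log\ell)}.$$

The idea is to examine each time scale $\tau=2^{-j}$ separately. An accurate clock must measure a typical interval of length $\tau$ to within about $\varepsilon\sqrt\tau$, which takes about $\ell-j/2$ bits. Variables that are written very often forget this information, and variables that are written very rarely do not receive it. As a result, one variable can serve only about $\log\ell$ scales, while the total demand is $\sum_j(\ell-j/2)\approx\ell^2$.

To make this precise, we may assume $n\le\ell^2$. Put
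$$A=\{|T-1|\le\varepsilon\},\qquad g=\lceil\ell/\log\ell\rceil,\qquad a=\frac{g}{2\ell^2},\qquad b=\lceil\log(\ell^2+1)\rceil .$$
A *scale* is an integer $j$ with $4g\le j\le2\ell$. For a given scale, let
$$\tau=2^{-j},\qquad \sigma_i=\tau(1+a)^i\quad(0\le i\le n).$$
Then $\tau\le\sigma_i\le e^{g/2}\tau\le2^g\tau$.

Let $t$ be uniform on $[0,1/2)$ and independent of the network. Write $t=t_0+s$, where $t_0$ is a multiple of $\tau$ and $0\le s<\tau$. Let $\xi$ be the collection of marks after time $t$, with their times measured from $t$. Finally, let $W_i(r)\in(0,\infty]$ be the time from $r$ to the first write of variable $i$ strictly after $r$.

**Definition 5.1** *(Message).* At scale $j$, put $W=W_i(t+\sigma_{i-1})$. Variable $i$ is

- *fast* if $W\le a\sigma_{i-1}$;
- *intermediate* if $a\sigma_{i-1}<W\le b\sigma_{i-1}$;
- *slow* if $W>b\sigma_{i-1}$.

A slow variable is *exceptional* if $X^i_{t+\sigma_{i-1}}\ne X^i_{t_0}$.

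The *message* lists the number of exceptional variables and their indices, using $b$ bits for each item. It then lists the bits $X^i_{t+\sigma_{i-1}}$ of the intermediate variables, in increasing order of $i$. Its length is $L_j$.

The message does not say which variables are intermediate. The next lemma shows that this is unnecessary, and it is the only step that uses acyclicity.

**Lemma 4.** *At each scale, $X_{t+\sigma_n}$ is almost surely a function of $X_{t_0}$, $\xi$ and the message.*

The following two lemmas bound the message lengths from opposite sides.

**Lemma 5.** *For almost every realization of the initial state and the marks, the average of $\sum_jL_j$ over $t$ is at most $n(\log\ell+O(\log\log\ell))+O(\ell\log\ell)$, with absolute implied constants.*

**Lemma 6.** *If $P(A)\ge c$ and $\varepsilon$ is small, then at every scale $\mathbb E[L_j\mid A]\ge\ell-j/2-2g-O(1/c)$.*

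### 5.2. Constructing the emulating network

We first work with a synchronous model, which is easier to program.

**Definition 5.2** *(Cascade).* A *cascade* has binary *cells* $1,\dots,m$ and a possibly random initial state. It makes a *step* at each point of a Poisson process of rate $\Lambda$. Each step draws a fresh *symbol*, a fixed-length string of independent and possibly biased bits. All cells are then updated simultaneously. Cell $i$ is set to 0, set to 1, or left alone, according to a function of the symbol and the old values of cells $1,\dots,i-1$. The state at time $t$ is denoted by $Y_t$.

**Lemma 7.** *Consider a cascade with $m$ cells and $p$ symbol bits, a map $\psi$ from its states to a fixed finite set, and $\delta>0$. There is an acyclic binary CTBN $X$ with $m+p+O(\log(m+2))$ variables, a map $\varphi$, and a coupling such that*
$$P\big(\varphi(X_t)=\psi(Y_t)\text{ for all }t\le h\big)\ge1-\delta .$$

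A cascade cannot add to a register in place, because a new digit would depend on its own old value. It can add while shifting the register by one cell, because digit $i$ of $2(x+d)$ depends only on $d$ and the digits of $x$ below $i$. A $w$-bit sum therefore survives $K$ additions on a tape of $w+K$ cells.

We take $K$ slightly below $\ell$. Before a tape runs out, its content is rounded at random and added to a slower tape. The signal for this transfer cannot come from the tape itself, so we generate it from random labels by a rule that never leaves a gap longer than $K$. This gives a clock.

**Lemma 8.** *For fixed $h$ and small $\varepsilon$, there is a cascade with rate $\Lambda=\ell^6/\varepsilon^2$, with $O(\ell)$ symbol bits, and with*
$$\frac{\ell^2}{\log\ell}\left(1+O\!\left(\frac{\log\log\ell}{\log\ell}\right)\right)$$
*cells, together with a function $\theta\ge0$ of its state, such that*
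$$P\big(|\theta(Y_t)-t|<\varepsilon\text{ for all }t\le h\big)\ge1-\varepsilon^7 .$$

To emulate an HTBN, we append a record of its continuous-time transitions, each stamped with the integer part of the clock. This takes only $O(\ell)$ further cells.

## 6. Discussion

We have determined, including the leading constant, how many variables an acyclic binary CTBN needs to replace the discrete time of a fixed first-order HTBN over a fixed horizon. For this class the advantage of HTBNs claimed in [1] is provable: one scheduled change costs asymptotically more than any fixed continuous-time model. The advantage is also limited, since the cost is polylogarithmic in $1/\varepsilon$.

Non-exponential durations in CTBNs have been modeled with phases and hidden variables by Nodelman, Shelton and Koller [3] and by Liu et al. [5], and with explicit clocks by Engelmann, Linzner and Koeppl [6]. These works address representation and learning. The closest lower bound is that of Aldous and Shepp [4], which counts states and does not see the graph. Timing precision has also been studied for particular biochemical models, with feedback [7] and in activation cascades [8]. That cascades of flip-flops cannot count modulo an integer is classical in Krohn–Rhodes theory [9]. That fact alone does not bound approximate counting with random input.

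Several ingredients are borrowed. Lemma 6 follows [4] in studying a martingale of conditional expectations, and uses Fourier smoothing as in Esseen's concentration inequality [10]. The observation that a write erases a variable's past is familiar from coupling from the past [11]. The transfer signal in Lemma 8 is the window-minimum rule of winnowing [12]. Hierarchies of buffers with unbiased random rounding appear in streaming algorithms such as [13]. The sequencer in Lemma 7 follows the Gray code path of the Klee–Minty cube [14].

The results have limitations. They are asymptotic, and the construction uses widely separated rates, so it is not proposed as a practical model. The lower bound concerns joint distributions over time, and we do not prove it for emulations that match only single-time marginals. We also leave open the dependence on a growing horizon, and whether bounded parent sets permit $O(\ell^2/\log\ell)$ variables.

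## Appendix A. Proofs

**Proof of Lemma 4.** Almost surely no two marks coincide. We show by induction on $i$ that the given data determine $X^i_{t+r}$ for all $r\ge\sigma_i$.

By induction, the values of all earlier variables at $t+r$ are known for $r\ge\sigma_{i-1}$. Together with $\xi$, they determine the values of all writes of variable $i$ after $t+\sigma_{i-1}$, and the times of these writes measured from $t$. In particular, they determine whether $i$ is fast, intermediate or slow.

- If $i$ is fast, it has a write in $(t+\sigma_{i-1},t+\sigma_i]$, and its value at that moment is known.
- If $i$ is intermediate, then $X^i_{t+\sigma_{i-1}}$ is the next unread bit in the last part of the message.
- If $i$ is slow, then $X^i_{t+\sigma_{i-1}}$ equals $1-X^i_{t_0}$ if $i$ is listed as exceptional, and $X^i_{t_0}$ otherwise.

In each case the later writes determine the rest of the trajectory. Since $\sigma_i\le\sigma_n$ for all $i$, the lemma follows. □

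**Proof of Lemma 5.** Fix the realization and a variable $i$. Write $\sigma^{(j)}$ for the value of $\sigma_{i-1}$ at scale $j$. These values form a geometric sequence with ratio $1/2$. They satisfy $b\sigma^{(j)}\le\kappa$, where $\kappa=b2^{-3g}\le1/4$ for large $\ell$.

For any $r$, at most $\log(b/a)+1$ scales satisfy $a\sigma^{(j)}<W_i(r)\le b\sigma^{(j)}$. Substitute $r=t+\sigma^{(j)}$ separately at each scale. The average number of scales at which $i$ is intermediate is then at most
$$2\int_0^{1/2+\kappa}\#\{j:a\sigma^{(j)}<W_i(r)\le b\sigma^{(j)}\}\,dr\le(1+2\kappa)\big(\log(b/a)+1\big).$$
Since $b/a=O(\ell\log^2\ell)$, this is at most $\log\ell+O(\log\log\ell)$.

Next we count exceptions. For each write time $r\in[0,1/2+\kappa]$ of variable $i$, let $\Delta_r=\min(W_i(r),\kappa)$. The intervals $(r,r+\Delta_r)$ are disjoint and lie in $[0,1]$, so $\sum_r\Delta_r\le1$.

Suppose that $i$ is exceptional at scale $j$, and let $r$ be its last write at or before $t+\sigma^{(j)}$. Then $r>t_0$, so $|t-r|\le\sigma^{(j)}$. Since $i$ is slow, we also have $b\sigma^{(j)}\le\Delta_r$. Hence the average number of scales at which $i$ is exceptional is at most
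$$2\sum_r\ \sum_{j:\,b\sigma^{(j)}\le\Delta_r}2\sigma^{(j)}\le2\sum_r\frac{4\Delta_r}{b}\le\frac8b .$$
Each exception costs $b$ bits, so exceptions contribute at most $8n$ in total. Stating the number of exceptions costs $b$ bits per scale, which is $O(\ell\log\ell)$ in total. □

**Proof of Lemma 6.** We work in the complex Hilbert space $L^2([-1,1],d\omega/2)$. For real $r$, let $U_r$ be multiplication by $e^{(\mathrm i\omega/\varepsilon-1)r}$. Then $U_rU_{r'}=U_{r+r'}$ and $\|U_rf\|=e^{-r}\|f\|$.

Define the random function $V(\omega)=e^{(\mathrm i\omega/\varepsilon-1)T}$, with $V=0$ if $T=\infty$. Let $u(x)$ be the expectation of $V$ when the network starts in state $x$. Let $\mathcal F_r$ be generated by the initial state and the marks up to time $r$, and put $M_r=\mathbb E[V\mid\mathcal F_r]$. All these functions have modulus at most 1. By the Markov property,
$$M_r=U_r\,u(X_r)\quad\text{on }\{T>r\}.\tag{1}$$

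*(i) The martingale is rarely small on $A$.* The function
$$k(y)=\int_{-1}^1(1-|\omega|)e^{\mathrm i\omega y}\,d\omega=\frac{2(1-\cos y)}{y^2}$$
is nonnegative, and it is at least $0.9$ on $[-1,1]$. Take the inner product of $M_r$ with $(1-|\omega|)e^{\mathrm i\omega/\varepsilon}$, which has norm at most 1. This gives
$$\|M_r\|\ge\tfrac12\,\mathbb E\big[e^{-T}k((T-1)/\varepsilon)\mid\mathcal F_r\big]\ge\tfrac1{20}P(A\mid\mathcal F_r).$$
For each fixed $r$, it follows that $P(A\cap\{\|M_r\|<1/\ell\})\le20/\ell$. Since $t_0$ is independent of the network,
$$P\big(A\cap\{\|M_{t_0}\|<1/\ell\}\big)\le20/\ell.\tag{2}$$

*(ii) Its increments are usually small.* Let $\Phi(r)=\mathbb E\|M_r\|^2$ for $r\ge0$, and $\Phi(r)=0$ for $r<0$. This function is nondecreasing and takes values in $[0,1]$. By orthogonality of martingale increments,
$$\mathbb E\|M_{t+\sigma_n}-M_{t_0}\|^2\le2\int_0^{1/2}\big(\Phi(r+\sigma_n)-\Phi(r-\tau)\big)\,dr\le2(\sigma_n+\tau)\le2^{g+2}\tau .$$
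Put $\delta=2^g\sqrt\tau$, and note that $\delta\le2^{-g}$ because $j\ge4g$. Markov's inequality gives
$$P\big(\|M_{t+\sigma_n}-M_{t_0}\|>\delta/2\big)\le2^{4-g}.\tag{3}$$

*(iii) Time shifts are well separated.* Suppose that $|f|\le1$ pointwise and $\|f\|\ge1/\ell$. We claim that for all real $r$,
$$\|U_rf-f\|\ge\frac{\min(1,|r|/\varepsilon)}{12\ell^3}.\tag{4}$$
Let $y=|r|/\varepsilon>0$ and $z=1/(8\ell^2)$. The distance from 1 to the line $\mathbb Re^{\mathrm i\vartheta}$ is $|\sin\vartheta|$, so
$$|e^{(\mathrm i\omega/\varepsilon-1)r}-1|\ge|\sin\omega y|.$$
If $|\sin\omega y|\le z\min(1,y)$, then $|\omega|y$ is within $d=\frac\pi2z\min(1,y)$ of a multiple of $\pi$. As $d\le\pi/2$, at most $2y/\pi$ positive multiples of $\pi$ lie within $d$ of $[0,y]$. These $\omega$ therefore have measure at most
$$d/y+4d/\pi\le4z=1/(2\ell^2).$$
The integral of $|f|^2$ over the remaining $\omega$ is at least $1/(2\ell^2)$. Thus $\|U_rf-f\|\ge z\min(1,y)/(\sqrt2\,\ell)$, which proves (4).

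*(iv) Two states locate the offset $s$.* For states $x,x'$ with $\|u(x)\|\ge1/\ell$, let
$$I(x,x')=\{r\in[0,\tau):\|U_{\sigma_n}u(x')-U_{-r}u(x)\|\le\delta\}.$$
For other $x$, let $I(x,x')$ be empty. If $r,r'\in I(x,x')$, then
$$\|U_{r-r'}u(x)-u(x)\|\le\|U_{-r'}u(x)-U_{-r}u(x)\|\le2\delta.$$
For large $\ell$ we have $24\ell^3\delta<1$. By (4), the set $I(x,x')$ then has diameter at most $24\ell^3\delta\varepsilon$.

On $A$ we have $T>t+\sigma_n$. There (1) gives $\|u(X_{t_0})\|\ge\|M_{t_0}\|$ and
$$M_{t+\sigma_n}-M_{t_0}=U_t\big(U_{\sigma_n}u(X_{t+\sigma_n})-U_{-s}u(X_{t_0})\big).$$
Since $e^{-t}>1/2$, it follows that $s\in I(X_{t_0},X_{t+\sigma_n})$ on $A$, outside the events in (2) and (3).

*(v) Counting messages.* Let $L=\ell-j/2-2g$. We may assume $L\ge0$, since otherwise there is nothing to prove.

The offset $s$ is uniform on $[0,\tau)$ and independent of $X_{t_0}$. Given $t$ and the history up to $t$, the shifted marks $\xi$ always have the same law. Hence $s$ is independent of the pair $(X_{t_0},\xi)$.

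Condition on this pair. By Lemma 4, messages of length at most $L$ decode to a fixed collection of at most $2^{L+1}$ states $x'$. The probability that $s$ lies in $I(X_{t_0},x')$ for one of them is at most
$$2^{L+1}\cdot\frac{24\ell^3\delta\varepsilon}{\tau}=48\ell^32^{-g}.$$
Together with (2) and (3), this gives
$$P(A\cap\{L_j\le L\})\le20/\ell+2^{4-g}+48\ell^32^{-g}=O(1/\ell).$$
Therefore $\mathbb E[L_j\mid A]\ge L\,(1-O(1/(c\ell)))\ge L-O(1/c)$. □

**Proof of Theorem 3.** If $n>\ell^2$, there is nothing to prove. Otherwise, Lemma 5 holds for almost every realization, and $A$ is determined by the realization. Its bound therefore applies to $\sum_j\mathbb E[L_j\mid A]$. By Lemma 6,
$$n\big(\log\ell+O(\log\log\ell)\big)+O(\ell\log\ell)\ \ge\sum_{4g\le j\le2\ell}\big(\ell-j/2-2g-O(1/c)\big)=\ell^2-O(\ell^2/\log\ell).$$
Rearranging gives the theorem. □

**Proof of Lemma 7.** Append cells $m+1,\dots,m'$ that hold a binary code of $\psi(Y_t)$. Their new values are functions of the symbol and the old values of cells $1,\dots,m$, so the result is again a cascade. Let $k$ be least with $2^k>m'$.

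The variables of the CTBN are, in order, a trigger $z$, the symbol bits, sequencer bits $w_1,\dots,w_k$, and the $m'$ cells. Initially $z$ and $w$ are zero, and the cells hold the initial state of the cascade. Put
$$\beta_i=1\oplus w_1\oplus\dots\oplus w_i,\qquad\beta=\sum_{i=1}^k\beta_i2^{k-i}.$$
The rates depend on a large number $R$.

- While $z=0$, the trigger switches on at rate $\Lambda$. Each symbol bit is redrawn from its distribution at rate $R$, and each $w_i$ is set to 0 at rate $R$.
- While $z=1$, the trigger switches off at rate $R$. Each $w_i$ with $\beta_i=1$ flips at rate $R^{i+1}$. If $1\le\beta\le m'$, cell $\beta$ is set at rate $R^{k+2}$ to the value prescribed by the cascade, if there is one. This value is computed from the symbol bits and the current values of the earlier cells.

All other rates are zero. The graph is acyclic.

Call a period with $z=1$ a *burst*. During a burst, the enabled transitions have distinct rates among $R,\dots,R^{k+2}$. The fastest one occurs next with probability at least $1-(k+1)/R$.

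Suppose that this happens every time, and that the burst starts with $w=0$, so that $\beta=2^k-1$. Flipping $w_i$ complements $\beta_i,\dots,\beta_k$. Doing so for the largest $i$ with $\beta_i=1$ decreases $\beta$ by one. Thus $\beta$ counts down to 0, the cells are updated from last to first, and then $z$ switches off. Each cell sees the old values of all earlier cells, so the burst performs one step of the cascade. It makes at most $2^k+m'$ transitions, each of rate at least $R$.

For the coupling, switch $z$ on at the step times of the cascade. Offer fresh values to each symbol bit at the points of an independent Poisson process of rate $R$, and accept an offer only when $z=0$. At each step, let the cascade use the last values offered since the previous step, or independent values where there was no offer. Its symbols then have the required joint law.

Almost surely there are finitely many steps in $[0,h]$, separated by positive gaps. As $R\to\infty$, with probability tending to 1, every burst behaves as described, and all symbol and sequencer bits are rewritten before the next burst starts.

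If $z=1$ and $\beta>m$, let $\varphi$ be the value of $\psi$ after one step, computed from the symbol bits and cells $1,\dots,m$. Otherwise let $\varphi$ be the value coded in the appended cells. On the event above, $\varphi(X_t)=\psi(Y_t)$ for all $t\le h$, including during bursts. □

**Proof of Lemma 8.** Choose a power of two $\rho$ such that $K=8\rho^2$ lies in $(\ell/(4\log^2\ell),\ \ell/\log^2\ell]$. Put $N=\lceil2h\Lambda\rceil$ and $K'=\lceil8\ell(K+1)\rceil+1$. Let $J$ be least with $\rho^{2J}\ge N$. Then
$$2\log\rho=\log\ell-2\log\log\ell+O(1),\qquad J=\ell/\log\rho+O(1).\tag{5}$$
We describe a randomized counter with levels $0,\dots,J$, analyze it, and then implement it as a cascade.

*(i) Events.* Every step is an event of level 0. For $j<J$, each event of level $j$ receives an independent uniform label in $\{1,\dots,K\}$. The label sequence of each level is preceded by $K$ independent initial labels.

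Consider the label of an event together with the preceding $K$ labels of its level. The event is *selected* if the minimum of these $K+1$ labels is attained at the first or the last position. The selected events of level $j$ are the events of level $j+1$. Events of level $J$ are never selected.

Among any $K$ consecutive events $r,\dots,r+K-1$ of a level $j<J$, at least one is selected. Indeed, let $p$ be a position of the minimum among labels $r-K,\dots,r+K-1$. If $p\ge r$, then event $p$ is selected. Otherwise event $p+K$ is selected.

An event is selected with probability at most
$$\frac2K\sum_{v=1}^K(v/K)^K\le\frac4K.$$
Let $N_j$ be the number of events of level $j$ among the first $N$ steps. Condition on the labels of all levels below $j$, which fixes $N_j$. Within each residue class of event numbers modulo $K+1$, the selection indicators are independent. Apply Hölder's inequality across the classes, and use $e^y-1\le2y$ on $[0,1]$. For $0\le x\le1/(K+1)$ this gives
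$$\mathbb Ee^{xN_{j+1}}\le\mathbb Ee^{8xN_j/K}=\mathbb Ee^{xN_j/\rho^2}.$$
By iteration, $\mathbb Ee^{N_j/(K+1)}\le e^{N\rho^{-2j}/(K+1)}$. Markov's inequality shows that, except with probability $Je^{-8\ell}$,
$$N_j\le N\rho^{-2j}+K'-1\qquad(1\le j\le J).\tag{6}$$
In particular, (6) implies $N_J\le K'$.

*(ii) Counting.* Level $j$ holds an integer $v_j$, initially 0. Each of its events brings an integer input $d_j\ge0$, with $d_0=1$. At an unselected event, $v_j$ is replaced by $v_j+d_j$. At a selected event, the level passes on
$$d_{j+1}=\lfloor(v_j+d_j+\zeta)/\rho\rfloor$$
and resets $v_j$ to 0. Here $\zeta$ is a fresh uniform element of $\{0,\dots,\rho-1\}$. The rounding error $\rho^{j+1}d_{j+1}-\rho^j(v_j+d_j)$ has conditional mean zero and absolute value at most $\rho^{j+1}$.

Let $\chi=\sum_j\rho^jv_j$. After $k$ steps, $\chi-k$ is the sum of all rounding errors so far. Condition on all labels, and suppose that they satisfy (6). The errors, in order of occurrence, are then martingale differences. Over the first $N$ steps, the squares of their bounds sum to at most
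$$\sum_{j=1}^JN_j\rho^{2j}\le JN(1+K'\rho^2)\le\ell^4N$$
for large $\ell$. By the maximal Azuma–Hoeffding inequality, $|\chi-k|<\varepsilon\Lambda/2$ for all $k\le N$, except with probability
$$2\exp\big(-\varepsilon^2\Lambda^2/(8\ell^4N)\big)=e^{-\Omega(\ell^2)}.$$

Let $k(t)$ be the number of steps up to time $t$. For $|x|\le1$ we have $\mathbb Ee^{x(k(h)-\Lambda h)}\le e^{\Lambda hx^2}$. Doob's inequality with $x=\pm\varepsilon/(4h)$ gives
$$P\Big(\sup_{t\le h}|k(t)-\Lambda t|\ge\varepsilon\Lambda/2\Big)\le2e^{-\ell^6/(16h)}.\tag{7}$$
Outside this event, $k(h)\le N$. For large $\ell$ the three failure probabilities sum to less than $\varepsilon^7$. So $\theta=\chi/\Lambda$ has the required accuracy.

*(iii) Implementation.* Put $K_j=K$ for $j<J$, and $K_J=K'$. We claim that $d_j\le(8\rho)^j$. If this holds at a level $j<J$, then by (i) the number $v_j+d_j$ is a sum of at most $K$ inputs. It is therefore at most $\rho(8\rho)^{j+1}$, and the claim follows for $j+1$. Under (6), we obtain $v_j\le K_j(8\rho)^j$ at all levels during the first $N$ steps.

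Arrange the cells by increasing level. Level $j$ has the following parts, in this order.

1. If $j<J$, a shift register holds the last $K$ labels, newest first.
2. A unary counter with $K_j$ cells holds the number $r_j$ of events since the last selected one, or since the start. At an unselected event, its first cell is set to 1 and every other cell copies its predecessor. At a selected event, all its cells are set to 0.
3. A tape with $K_j+j\log(8\rho)+\lceil\log K_j\rceil+1$ cells holds the integer $x_j=2^{r_j}v_j$, least significant digit first. At an unselected event it is overwritten with $2(x_j+2^{r_j}d_j)$. At a selected event it is overwritten with 0.

At steps that are not events of level $j$, these cells are left alone. Digits that do not fit are dropped, which under (6) does not happen in the first $N$ steps. The symbol supplies a label and a value $\zeta$ for each level below $J$. This takes $O(J\log K)=O(\ell)$ bits.

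We check Definition 5.2. Whether a step is an event of level $j$, and its input $d_j$, depend only on the symbol and the old contents of lower levels. Whether the event is selected depends in addition on part 1. Every copied value comes from an earlier cell. Finally, digit $i$ of $2(x_j+2^{r_j}d_j)$ depends only on $r_j$, $d_j$ and the digits of $x_j$ below $i$. So we have a cascade.

By (5), its number of cells is
$$\frac{J(J+1)}2\log(8\rho)+O(JK\log K+K')=\frac{\ell^2}{2\log\rho}+O\!\left(\frac{\ell^2}{\log^2\ell}\right),$$
which has the stated form. □

**Proof of Theorem 1.** *Lower bound.* If $\mathcal H$ is active, there are a tick $\alpha$ and a joint value $\mathbf d$ with
$$p=P(\mathbf D_{\alpha-1}\ne\mathbf d,\ \mathbf D_\alpha=\mathbf d)>0.$$
Given an $\varepsilon$-emulation, let $E$ be the set of states $x$ for which the discrete part of $\varphi(x)$ is $\mathbf d$. For every finite $\mathbf B\subset[\alpha-1/2,\alpha-\varepsilon]$, Definition 4.1 gives
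$$P\big(X_t\notin E\text{ for all }t\in\mathbf B,\ X_{\alpha+\varepsilon}\in E\big)\ge p-\varepsilon.$$
Let $\mathbf B$ increase to a countable dense subset. Trajectories are right-continuous step functions. Hence, with probability at least $p-\varepsilon$, the process avoids $E$ throughout $[\alpha-1/2,\alpha-\varepsilon)$ and is in $E$ at time $\alpha+\varepsilon$.

The process $t\mapsto X_{\alpha-1/2+t/2}$ is an acyclic binary CTBN on the same variables. Its hitting time of $E$ is within $2\varepsilon$ of 1 with probability at least $p-\varepsilon$. Theorem 3, with $c=p/2$ and tolerance $2\varepsilon$, gives the lower bound.

*Upper bound.* Let $\lambda\ge1$ bound the exit rates of $Q$. Let $F:S\to S$ be a random map with $P(F(z)=z')=(I+Q/\lambda)(z,z')$. Let $G_1,\dots,G_{h-1}$ be independent random maps with $P(G_\alpha(z)=z')=\Gamma(z,z')$. By uniformization, $Z$ is obtained from $Z_0$ by applying independent copies of $F$ at the points of a Poisson process of rate $\lambda$, and applying $G_\alpha$ at tick $\alpha$.

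Take the cascade of Lemma 8 with accuracy $\varepsilon'=\varepsilon/(8\lambda h)$. Call $\min(\lfloor\theta\rfloor,h-1)$ its *epoch*. Add $O(1)$ cells that permanently hold $Z_0,G_1,\dots,G_{h-1}$. Add $O(1)$ symbol bits, which flag a step with probability $\lambda/\Lambda$ and supply a copy of $F$. The flagged steps form a Poisson process of rate $\lambda$, and we use them to construct $Z$.

Append a shift register with $\lceil\ell\rceil$ initially empty entries of constant size. Each flagged step inserts its map $F$ and the epoch just before the step. Define $\psi$ by replaying this record. Start from $Z_0$, apply the recorded maps of epoch 0 from oldest to newest, then $G_1$, then the recorded maps of epoch 1, and so on through the current epoch.

We have $\psi(Y_t)=Z_t$ at all $t<h$ at distance at least $\varepsilon$ from the ticks, unless one of the following occurs.

- The clock fails. This has probability at most $(\varepsilon')^7$.
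- A flagged step falls within $\varepsilon'$ of a tick. This has probability at most $2\lambda h\varepsilon'=\varepsilon/4$.
- The register overflows. This has probability at most $(\lambda h)^{\lceil\ell\rceil}/\lceil\ell\rceil!=o(\varepsilon)$.

Lemma 7 with $\delta=\varepsilon/4$ now gives an $\varepsilon$-emulation for small $\varepsilon$. It has $O(\ell)$ variables beyond the cells of the clock.

If $\mathcal H$ is not active, then almost surely $Z$ does not move at the ticks. On $[0,h)$ it is therefore the Markov process with intensity matrix $Q$. Omit the clock, the epochs and the maps $G_\alpha$, and flag every step of a cascade of rate $\lambda$. This leaves $O(\ell)$ variables. □

**Proof of Theorem 2.** Given a hitting time, rescale the rates so that $\mathbb ET=1$, and put $\varepsilon=2\sqrt{\operatorname{Var}T}$. This is positive by [4]. Chebyshev's inequality gives $P(|T-1|\le\varepsilon)\ge3/4$. By Theorem 3, either $\ell$ is below an absolute constant or $n\ge\ell^2/(\log\ell+O(\log\log\ell))$. In both cases $\ell\le(1+o(1))\sqrt{(n\log n)/2}$ as $n\to\infty$. Since $\operatorname{Var}T=2^{-2\ell-2}$, this proves the lower bound on $\gamma(n)$.

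Conversely, apply Lemma 8 with $h=2$. Then apply Lemma 7 with $\psi=\mathbf 1\{\theta\ge1\}$ and $\delta=\varepsilon^7$. The first time $T_0$ at which $\varphi=1$ is within $\varepsilon$ of 1, except with probability $2\varepsilon^7$.

Add an independent variable that switches on at an exponential time $T_1$ of rate $\varepsilon^2$. Then $T=\min(T_0,T_1)$ is a hitting time, and
$$\mathbb E(T-1)^2\le\varepsilon^2+P(T_1<1)+2\varepsilon^7(1+\mathbb ET_1^2)=O(\varepsilon^2).$$
Hence $\operatorname{Var}T/(\mathbb ET)^2=O(2^{-2\ell})$, using $(1+o(1))\ell^2/\log\ell$ variables. Given $n$, take the largest integer $\ell$ for which this construction has at most $n$ variables, and pad it with constant variables. Then $2\ell=(1+o(1))\sqrt{2n\log n}$. □

**Proof of Proposition 4.1.** Allow a cell of a cascade the additional action of complementing itself. In Lemma 7, give each cell three consecutive values of $\beta$ instead of one, and replace the condition $\beta>m$ by $\beta>3m$.

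A three-valued variable can complement a bit in these three phases, through the moves $0\to2$, then $1\to0$, then $2\to1$. If cycles are allowed instead, give the cell a binary partner. The partner copies the cell in the first phase, and the cell takes the complement of the partner in the second. In both cases the rest of the proof of Lemma 7 is unchanged.

With this action, $\lceil\log(N+1)\rceil=O(\ell)$ cells count $N$ steps exactly: a digit is complemented when all lower digits are 1. By (7), this counter can replace the clock of Lemma 8 in the proof of Theorem 1. □

**Proof of Proposition 4.2.** In the network constructed for Theorem 1, each variable uses at most three different conditional intensity matrices. Two bits suffice to select among them. We compute all these selector bits by a Boolean circuit of fan-in two, in which the selectors of a variable are reachable only from earlier variables.

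At a level $j<J$, comparing labels and converting $r_j$ to binary take $O(K\log K)$ gates. Computing $2^{r_j}d_j$ and extracting $v_j$ take $O(\ell\log\ell)$ gates, using barrel shifters. The additions take $O(\ell)$ gates. We use ripple-carry addition, so that the circuit for a tape cell reads only lower digits of that tape. The extracted value $v_j$ is used only by variables after the tape. These levels take $O(J\ell\log\ell)=O(\ell^2)$ gates in all, and level $J$ takes $O(K'\log K')=O(\ell^2)$.

Testing $\beta=i$ takes $O(\log\ell)$ gates per cell. Computing the epoch takes $O(J\ell)$ gates, and maintaining and replaying the record takes $O(\ell)$. The total is $O(\ell^2)$.

Make each gate a binary variable that moves to its correct value at rate $R'$. Make the two selectors the only parents of the corresponding original variable. The graph is acyclic and has in-degree at most two.

Use the same marks for the original variables as before. There are finitely many of these in $[0,h]$. As $R'\to\infty$, with probability tending to 1, all gates settle before each such mark, and the original variables then follow their previous trajectories. Starting from an $(\varepsilon/2)$-emulation and taking $R'$ large proves the proposition. □
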